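# Cross-world probabilities under unobserved confounding: A universal sensitivity framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Many causal questions concern the share of individuals who are helped, harmed, or affected along a certain path. Such cross-world probabilities are only partially identified even in experiments, and unobserved confounding adds a second source of ambiguity. Existing analytical bounds treat the two sources one after the other, which ignores that a single confounder must explain both treatment arms. In this work, we solve the joint problem for binary treatments. First, we determine the identified set for the probabilities of any cross-world event in the two arms. One formula covers arbitrary outcome spaces and every sensitivity model that limits how informative the confounder is about treatment. Second, we obtain explicit sharp bounds under the latent marginal sensitivity model, Rosenbaum's model, and $f$-sensitivity models. Third, we derive exact worst-case harm guarantees for treatment policies. In an example where the usual two-stage bound cannot show that anyone benefits, our bound shows that at least $4/15$ of the population does.

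## 1 Introduction

An average treatment effect does not tell us how many individuals a treatment harms. That share, $P(Y_1<Y_0)$, is a *cross-world probability*: it involves outcomes under two incompatible interventions. Other instances are the distribution of individual treatment effects, probabilities of causation, and the share of individuals with a direct effect.

As an example, consider a drug whose recipients live longer than non-recipients. Physicians may have selected patients by their frailty, which is missing from the records. Suppose we can bound the influence of frailty on prescriptions. What share of patients must then have benefited?

The usual answer has two stages. It first bounds the distribution of each potential outcome and then couples the extreme distributions in the least favorable way. This is valid, but the couplings chosen for treated and untreated patients need not come from one admissible confounder. Hence, it is unclear whether the resulting bounds are sharp and, if not, what should replace them.

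This question is motivated by the work of Schröder et al. (2024) on causal fairness. They unnest a counterfactual query into single-intervention terms, separate what the data identify, and bound the rest with a sensitivity model. Their unnesting uses a factorization that is unavailable for the pair $(Y_0,Y_1)$. We instead unnest an event by *covering* it with two single-world events, and we prove that this loses nothing.

**Our paper:** We make three contributions.

1. We *characterize the identified set of any cross-world event* under every monotone sensitivity model (Theorem 1). The characterization is exact for finite outcome spaces and exact up to closure in general.
2. We *derive explicit sharp bounds* for three standard models (Corollaries 1 and 2). Under the latent marginal sensitivity model, optimizing the two arms separately turns out to be sharp for the probability of every event. This fails for second moments, and it fails under Rosenbaum's model.
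3. We *obtain the exact worst-case harm of a treatment policy* (Proposition 1).

## 2 Related work

**Cross-world bounds without confounding:** Sharp bounds on the distribution of treatment effects go back to Makarov (1982); see Fan & Park (2010). Tian & Pearl (2000) and Kallus (2022) treat benefit and harm. For general events, the answer follows from the duality of Kellerer (1984).

**Sensitivity models:** Bounds on means are available under the models of Rosenbaum (1987) and Tan (2006); see Yadlowsky et al. (2022) and Dorn & Guo (2023). Jin et al. (2022) introduce $f$-sensitivity models and point out that sharp bounds for the two arms need not combine into a sharp population bound.

**Cross-world bounds under confounding:** The closest work is Masten et al. (2025), which extends Masten & Poirier (2020) and gives sharp bounds on the distribution of treatment effects. Their Theorem 1 allows arbitrary copulas when selection is restricted for each potential outcome separately ("marginal c-dependence"). A bound on a common latent confounder ("joint c-dependence") also restricts the copulas, so that theorem does not apply to it. He & Li (2026) propagate marginal Rosenbaum bounds through a specified copula. Duarte (2026) gives a general computational approach for discrete variables.

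**Closest pairs of distributions:** Chan & Xue (2024) use the density decomposition of Fujishige (1980) to find two distributions on a finite bipartite relation that are closest in all divergences at once. Chan (2026) studies measurable relations, and the least favorable pairs of Huber & Strassen (1973) are an earlier relative. In our terms, this line of work concerns an event imposed with probability one. We use its construction as a tool in Lemma 2. Our problem additionally requires placing prescribed masses on an event *and* on its negation.

**Research gap:** We know of no general sharp bounds for cross-world events under a common latent confounder, in any of the three models above. We also know of no description of the joint identified set across the two arms.

## 3 Setup

**Notation:** For finite measures, $\|\alpha\|$ is the total mass and $\alpha\wedge\beta$ is the largest measure below both. Superscripts $\mathcal X$ and $\mathcal Y$ denote marginals.

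**Setting:** The treatment is $A\in\{0,1\}$, with $\pi=P(A=1)\in(0,1)$. Let $W_0\in\mathcal X$ and $W_1\in\mathcal Y$ collect the post-treatment variables under the two interventions, where $\mathcal X$ and $\mathcal Y$ are Polish spaces. We observe $(A,W_A)$ and thus know
$$F=\mathrm{Law}(W_0\mid A=0),\qquad G=\mathrm{Law}(W_1\mid A=1).$$
Observed covariates are held fixed until Section 5.

**Cross-world events:** An event is an indicator $J$ together with Borel sets $E_0,E_1$ whose union is $\mathcal X\times\mathcal Y$. The set $E_j$ contains the values of $(W_0,W_1)$ that are logically compatible with the *label* $J=j$. Thus, $\xi=(W_0,W_1,J)$ takes values in
$$\Xi=\{(x,y,j):(x,y)\in E_j\}.$$

If $J$ is a function of $(W_0,W_1)$, then $E_0$ is the complement of $E_1$. For nested counterfactuals, the two sets may intersect. For instance, let $W_a=(M_a,Y_a)$ with a discrete mediator and a binary outcome, and let $J=\mathbb 1\{Y_{1,M_0}\ne Y_0\}$ indicate a direct effect. Then
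$$E_1=\{m_0\ne m_1\text{ or }y_0\ne y_1\},\qquad E_0=\{m_0\ne m_1\text{ or }y_0=y_1\}.\tag{1}$$

**Unobserved confounding:** There is a latent variable $U$ with $\xi\perp A\mid U$ and $e(U)=P(A=1\mid U)\in(0,1)$. Its dimension and its effect on $\xi$ are unrestricted.

**Our aim:** We seek all possible values of
$$p=P(J=1\mid A=0),\qquad q=P(J=1\mid A=1).$$
They determine $P(J=1)=(1-\pi)p+\pi q$, as well as measures of selection such as $q-p$. We write $p_1=p$, $p_0=1-p$, $q_1=q$, and $q_0=1-q$.

## 4 Bounds for cross-world probabilities under unobserved confounding

We proceed in two steps. ① We unnest the event and its negation, which shows how much confounding a pair $(p,q)$ requires. ② We show that this amount also suffices.

### 4.1 Setting: Monotone sensitivity models

The *overlap curve* of two finite measures is
$$O_{\alpha,\beta}(t)=\|t\alpha\wedge\beta\|,\qquad t>0.$$
For the laws of $U$ given $A=0$ and $A=1$, it equals
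$$O_U(t)=\mathbb E[\min\{t,L\}\mid A=0],\qquad L=\frac{e(U)}{1-e(U)}\Big/\frac{\pi}{1-\pi}.$$

Let $\mathcal O$ be the set of concave functions $O:(0,\infty)\to[0,1]$ with $O(t)/t\to1$ as $t\to0$ and $O(t)\to1$ as $t\to\infty$. These are exactly the curves $\mathbb E\min\{t,L\}$ with $L>0$ and $\mathbb EL=1$. Two probability measures have their curve in $\mathcal O$ if and only if they are mutually absolutely continuous. A higher curve means that $L$ is smaller in convex order, so the confounder is less informative about treatment in the sense of Blackwell (1953).

**Definition 1 (Monotone sensitivity model).** A *monotone sensitivity model* is a nonempty set $\mathcal S\subseteq\mathcal O$ such that $O\in\mathcal S$, $O'\in\mathcal O$ and $O'\ge O$ imply $O'\in\mathcal S$. It admits the confounders with $O_U\in\mathcal S$.

The definition only asks that weakening an admissible confounder leaves it admissible. It includes the following models.

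- **Latent marginal sensitivity model (MSM):** $\lambda\le L\le\Lambda$, where $0<\lambda\le1\le\Lambda<\infty$. This is equivalent to joint c-dependence.
- **Rosenbaum's model:** $\operatorname{ess\,sup}L\le\Gamma\operatorname{ess\,inf}L$.
- **$f$-sensitivity models:** $\mathbb E[f(L)\mid A=0]\le\rho$ for one or several convex $f$ with $f(1)=0$. Jin et al. (2022) use the pair $f(\ell)$ and $\ell f(1/\ell)$.

A *completion* is a pair $K=(K_0,K_1)$ of probability measures on $\Xi$ with $K_0^{\mathcal X}=F$ and $K_1^{\mathcal Y}=G$. Every confounder induces the completion $K_a=\mathrm{Law}(\xi\mid A=a)$. Both laws arise from the same kernel $P(\xi\mid U)$, so $O_K\ge O_U$. Conversely, every completion with $O_K\in\mathcal O$ is realized by the confounder $U=\xi$. The identified set is therefore
$$\Theta(\mathcal S)=\big\{\big(K_0(J=1),K_1(J=1)\big):K\text{ is a completion with }O_K\in\mathcal S\big\}.$$
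A bound is *sharp* if it is the supremum or infimum over this set.

### 4.2 Counterfactual unnesting by covers (Step 1)

Borel sets $(S,T)$ *cover* $E$ if $E\subseteq(S\times\mathcal Y)\cup(\mathcal X\times T)$. A cover of $E_j$ gives
$$\{J=j\}\subseteq\{W_0\in S\}\cup\{W_1\in T\}.$$
Each event on the right involves one intervention and is identified in the corresponding arm. We define the *cover functions*
$$C_j(t)=\inf\{tF(S)+G(T):(S,T)\text{ covers }E_j\},$$
which depend only on the observed distribution. We further set
$$\boxed{\;\Omega_{p,q}(t)=\min\{tp,\;q,\;C_1(t)\}+\min\{t(1-p),\;1-q,\;C_0(t)\}.\;}\tag{2}$$

**Lemma 1.** *Every completion $K$ with event probabilities $(p,q)$ satisfies $O_K\le\Omega_{p,q}$. If $O_K\in\mathcal O$, then $\Omega_{p,q}\in\mathcal O$.*

*Proof.* The mass of $tK_0\wedge K_1$ on $\{J=j\}$ is at most $tp_j$ and at most $q_j$. For any cover of $E_j$, it is also at most $tK_0^{\mathcal X}(S)+K_1^{\mathcal Y}(T)=tF(S)+G(T)$. Summing over $j$ gives the inequality. The second claim holds because $\Omega_{p,q}$ is concave and at most $\min\{t,1\}$. ∎

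**Remark 1.** Covers are complements of rectangles that avoid the set, so they are often easy to list. For real outcomes and $J=\mathbb 1\{Y_1-Y_0\le d\}$, it suffices to consider products of half-lines, and
$$C_1(t)=\inf_c\big\{tF((c,\infty))+G((-\infty,c+d])\big\},$$
$$C_0(t)=\inf_c\big\{tF((-\infty,c))+G((c+d,\infty))\big\}.$$

### 4.3 Sensitivity analysis through the least confounder (Step 2)

Our main result is that Lemma 1 is the only restriction.

**Theorem 1 (Identified set for cross-world events).** *If $\Omega_{p,q}\in\mathcal O$, there are completions $K^n$ with $O_{K^n}\ge\Omega_{p,q}$ whose event probabilities converge to $(p,q)$. Consequently, for every monotone sensitivity model $\mathcal S$,*
$$\Theta(\mathcal S)\;\subseteq\;\Theta^*(\mathcal S):=\{(p,q)\in[0,1]^2:\Omega_{p,q}\in\mathcal S\}\;\subseteq\;\overline{\Theta(\mathcal S)}.$$
*If $E_0$ and $E_1$ are closed, as for finite outcome spaces, then a single completion has event probabilities $(p,q)$ and curve $\Omega_{p,q}$. In this case, $\Theta(\mathcal S)=\Theta^*(\mathcal S)$.*

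*Proof.* The full proof is in Supplement A.3. It first shows that at most one of the two cover functions in Eq. (2) can bind. If one binds, we construct the part of the population with that label and show that the remainder is essentially forced to carry the other label. If neither binds, a separation argument yields a confounder that is asymptotically a function of $J$ alone. ∎

Thus, $\Omega_{p,q}$ describes the *least confounder* that explains $(p,q)$, and it is the same for all sensitivity models. Every continuous function of $(p,q)$ is bounded sharply by optimizing over the explicit planar set $\Theta^*(\mathcal S)$.

**Corollary 1 (Latent MSM).** *The set $\Theta^*$ is the polygon*
$$\lambda p_j\le q_j\le\Lambda p_j,\qquad \lambda p_j\le C_j(\lambda),\qquad q_j\le C_j(\Lambda),\qquad j=0,1.\tag{3}$$
*Its coordinatewise largest point is*
$$p^+=\min\Big\{\frac{C_1(\lambda)}{\lambda},\,1-\frac{1-C_1(\Lambda)}{\Lambda}\Big\},\qquad q^+=\min\{C_1(\Lambda),\,1-\lambda+C_1(\lambda)\}.\tag{4}$$
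*Hence, $(1-\pi)p^++\pi q^+$ is the sharp upper bound on $P(J=1)$. It is also the sharp bound under marginal c-dependence, which requires $\lambda K_0\le K_1\le\Lambda K_0$ only for the $\mathcal X$- and $\mathcal Y$-marginals.*

**Corollary 2 (Rosenbaum's model and $f$-sensitivity).** *Under Rosenbaum's model, $\Theta^*$ is the union of the polygons (3) over $\lambda\in[1/\Gamma,1]$ with $\Lambda=\Gamma\lambda$. The sharp upper bound on $P(J=1)$ is*
$$\max_{1/\Gamma\le\lambda\le1}\big\{(1-\pi)\,p^+(\lambda,\Gamma\lambda)+\pi\,q^+(\lambda,\Gamma\lambda)\big\}.$$
*Under an $f$-sensitivity model, $\Theta^*$ is the convex set of all $(p,q)$ with $\Omega_{p,q}\in\mathcal O$ and, for each $f$ in the model,*
$$\int_{(0,\infty)}\big(\min\{t,1\}-\Omega_{p,q}(t)\big)\,f''(dt)\le\rho.$$

Both corollaries are proved in Supplement A.4. Lower bounds follow by exchanging the labels.

**Remark 2.** By Corollary 1, the pointwise bounds of Masten et al. (2025) on the distribution of treatment effects remain sharp under joint c-dependence. The same agreement holds for every Borel event, including events about multivariate outcomes.

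## 5 Building a harm-constrained policy under unobserved confounding

We now add covariates $Z$ with values in a standard Borel space and index all objects by $z$. We assume that the set of pairs $(z,K)$, where $K$ is a completion in stratum $z$ with $O_K\in\mathcal S_z$, is analytic. This holds for the three models above when their parameters are Borel in $z$.

**Bound computation:** Let $J$ indicate harm. A policy that treats with probability $d(Z)$ harms a share $\mathbb E[d(Z)J]$ of the population. Define
$$h^+(z)=\sup\{(1-\pi_z)p+\pi_zq:(p,q)\in\Theta_z^*(\mathcal S_z)\}.$$

**Proposition 1.** *For every measurable $d$ with values in $[0,1]$, the supremum of $\mathbb E[d(Z)J]$ over all compatible models is $\mathbb E[d(Z)h^+(Z)]$.*

*Proof.* See Supplement A.5. ∎

**Objective:** Given an integrable utility score $u$ and a harm budget $\gamma$, robust policy learning becomes
$$\max_d\ \mathbb E[d(Z)u(Z)]\quad\text{s.t.}\quad\mathbb E[d(Z)h^+(Z)]\le\gamma.$$
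The single linear constraint accepts exactly the policies that respect the budget under all admissible confounders.

## 6 Examples

All values below are exact population quantities.

**Rosenbaum's model:** Let $\pi=1/2$, let $F$ be standard logistic, and let $G$ be $F$ shifted upward by $\log16$. Take $J=\mathbb 1\{Y_1\le Y_0\}$. If $s=F((c,\infty))$, then $G((c,\infty))=16s/(1+15s)$. Minimizing over $s$ in Remark 1 gives
$$C_1(t)=1-\frac{(4-\sqrt t)^2}{15}\quad\text{for }t\in[1/16,16],$$
and $C_1(t)=\min\{t,1\}$ otherwise.

For $\Gamma=16$, put $u=\sqrt\Lambda$ and $v=1/\sqrt\lambda$, so that $u,v\in[1,4]$ and $uv=4$. Eq. (4) yields
$$1-q^+=\frac{\max\{(4-u)^2,(u-1)^2\}}{15},\qquad 1-p^+=\frac{\max\{(4-v)^2,(v-1)^2\}}{15}.$$
Each expression has minimum $3/20$. Their sum, however, is at least $((u+v-4)^2+8)/15\ge8/15$, with equality at $u=v=2$.

The sharp pointwise bounds on the marginal distributions allow the odds of $\{Y_a>c\}$ to differ between arms by a factor of 16 (He & Li, 2026). Their envelope thus allows $Y_0$ and $Y_1$ to have the same law within each arm. We obtain the following comparison.

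| Method, $\Gamma=16$ | Lower bound on $P(Y_1>Y_0)$ |
|---|---|
| Pointwise marginal bounds, then Makarov's bound | $0$ |
| Sharp bound in each arm, then averaging | $3/20$ |
| Corollary 2 (sharp) | $4/15$ |

The sharp bound vanishes only if $\lambda\le1/16$ and $\Lambda\ge16$ are jointly admissible, that is, only if $\Gamma\ge256$.

**A nested event:** Consider the direct effect in Eq. (1), with unrestricted confounding between mediator and outcome. The nonempty rectangles that avoid $E_0$ are the single points $((m,y),(m,1-y))$. Hence,
$$C_0(t)=\min\Big\{t,\;1,\;t+1-\max_{m,y}\big[tF(m,y)+G(m,1-y)\big]\Big\}.$$
Under the latent MSM, the sharp lower bound on the share of treated individuals with a direct effect is
$$\max_{m,y}\max\big\{0,\;G(m,1-y)-\Lambda(1-F(m,y)),\;\lambda F(m,y)+G(m,1-y)-1\big\}.$$
For $\lambda=\Lambda=1$, this is the violation of the instrumental inequality of Pearl (1995).

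**Second moments behave differently:** The agreement in Corollary 1 does not extend to all functionals. Let $F=G=(\tfrac16,\tfrac23,\tfrac16)$ on $\{-1,0,1\}$, with $\pi=\lambda=\tfrac12$ and $\Lambda=2$. The latent MSM gives $e(U)\in[\tfrac13,\tfrac23]$, and therefore
$$(Y_1-Y_0)^2\le4(1-e(U))|Y_0|+4e(U)|Y_1|.$$
Taking expectations yields $\mathbb E(Y_1-Y_0)^2\le4/3$. Marginal c-dependence allows the missing outcome to be uniform in each arm, and the antitone coupling then gives $5/3$.

## 7 Discussion

**Applicability:** Our results allow discrete, continuous, and multivariate outcomes, as well as nested events. They concern identification with a binary treatment, and we do not study estimation. Further assumptions, such as monotone responses or a bound on the effect of $U$ on the outcomes, can narrow the bounds.

**Conclusion:** Two cover functions contain all the information that the data provide about a cross-world event. Once they are computed, Eq. (2) gives a sharp sensitivity analysis under any monotone sensitivity model.

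## References

- Bertsekas, D. and Shreve, S. (1978). *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Chan, T-H. H. (2026). Universal closest refinement on measurable bipartite relations. arXiv:2604.10274.
- Chan, T-H. H. and Xue, Q. (2024). Symmetric splendor: Unraveling universally closest refinements and Fisher market equilibrium through density-friendly decomposition. arXiv:2406.17964.
- Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA.*
- Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.
- Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory.*
- Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*
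- He, P. and Li, F. (2026). Causal inference with ordinal outcomes: Copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.
- Huber, P. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*
- Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: A distributional robustness perspective. arXiv:2203.04373.
- Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS.*
- Kellerer, H. (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete.*
- Makarov, G. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.*
- Masten, M. and Poirier, A. (2020). Inference on breakdown frontiers. *Quantitative Economics.*
- Masten, M., Poirier, A. and Ren, M. (2025). A general approach to relaxing unconfoundedness. arXiv:2501.15400.
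- Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI.*
- Rosenbaum, P. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika.*
- Schröder, M., Frauen, D. and Feuerriegel, S. (2024). Causal fairness under unobserved confounding: A neural sensitivity framework. *ICLR.* arXiv:2311.18460.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA.*
- Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Ann. Math. Artif. Intell.*
- Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Ann. Statist.*

## Supplement A: Proofs

### A.1 Theoretical background

For finite Borel measures on a metric space,
$$O_{\alpha,\beta}(t)=\inf_\varphi\Big\{t\int\varphi\,d\alpha+\int(1-\varphi)\,d\beta\Big\}.\tag{5}$$
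The infimum is the same over Borel and over continuous $\varphi$ with values in $[0,1]$. Hence, overlap is concave in $t$, superadditive in $(\alpha,\beta)$, and upper semicontinuous under weak convergence.

Every cover function $C$ is concave, nondecreasing, and at most $\min\{t,1\}$. Moreover, $C(t)/t$ is nonincreasing.

**Theorem 2 (Kellerer, 1984).** *Let $\mu,\nu$ be finite Borel measures on Polish spaces $\mathcal X,\mathcal Y$, and let $E\subseteq\mathcal X\times\mathcal Y$ be Borel. Then*
$$\sup\{\gamma(E):\gamma^{\mathcal X}\le\mu,\ \gamma^{\mathcal Y}\le\nu\}=\inf\{\mu(S)+\nu(T):(S,T)\text{ covers }E\}.$$

The usual statement concerns couplings of measures with equal mass. The form above follows by adding to the lighter side a point that occurs in no pair of $E$.

### A.2 Construction for one label

We call $(\alpha,\beta)$ a *partial completion* if $\alpha^{\mathcal X}\le F$ and $\beta^{\mathcal Y}\le G$. The next lemma truncates the universal matching of Chan & Xue (2024, Theorem 1.4) to prescribed masses. The pair $(\alpha^*,\beta^*)$ in its proof is theirs; we include the argument to keep the paper self-contained.

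**Lemma 2.** *Let $E$ be Borel with cover function $C$, and let $p,q>0$. Suppose that $m(t)=\min\{tp,q,C(t)\}$ satisfies*
$$\lim_{t\to0}m(t)/t=p,\qquad\lim_{t\to\infty}m(t)=q.\tag{6}$$
*For each $\varepsilon\in(0,1)$, there is a partial completion concentrated on $E$ with*
$$\|\alpha\|=(1-\varepsilon)p,\qquad\|\beta\|=(1-\varepsilon)q,\qquad O_{\alpha,\beta}\ge(1-\varepsilon)m.$$

*Proof.* In parts (i) and (ii), we prove the claim with $\varepsilon=0$ and allow $F$ and $G$ to have mass below one.

**(i) Finite spaces.** Delete null points and points that occur in no remaining pair of $E$. This does not change $C$. Among all $\beta^*\ge0$ on $E$ with column sums $G(y)$, choose one that minimizes $\sum_xF(x)\varrho(x)^2$, where
$$\varrho(x)=\sum_y\beta^*(x,y)/F(x).$$
Let $\sigma(y)=\min\{\varrho(x):(x,y)\in E\}$. If $\beta^*(x,y)>0$, then $\varrho(x)=\sigma(y)$, since otherwise moving mass within column $y$ would lower the objective.

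Set $\alpha^*(x,y)=\beta^*(x,y)/\varrho(x)$ on the support of $\beta^*$, and zero elsewhere. Its row sum is $F(x)$ whenever $\varrho(x)>0$, so $(\alpha^*,\beta^*)$ is a partial completion. The pair $(\{\varrho>t\},\{\sigma\le t\})$ covers $E$. Therefore,
$$D(t):=O_{\alpha^*,\beta^*}(t)=tF(\varrho>t)+G(\sigma\le t)\ge C(t).$$
The function $D$ is continuous. It equals $t\|\alpha^*\|$ for small $t$ and $\|\beta^*\|$ for large $t$. By Eq. (6), $\|\alpha^*\|\ge p$ and $\|\beta^*\|\ge q$.

Let $\tau=q/p$. If $D(\tau)\ge q$, take
$$\beta=\frac{q}{D(\tau)}(\tau\alpha^*\wedge\beta^*),\qquad\alpha=\beta/\tau.$$
This pair has masses $(p,q)$ and overlap $\min\{tp,q\}\ge m(t)$.

If $D(\tau)<q$, the intermediate value theorem gives $0<s<\tau<u$ with $D(s)=sp$ and $D(u)=q$. Take
$$\alpha=\alpha^*\wedge(\beta^*/s),\qquad\beta=(u\alpha^*)\wedge\beta^*.$$
The masses are again $(p,q)$. The measure $t\alpha\wedge\beta$ equals $t\alpha$ for $t\le s$, equals $t\alpha^*\wedge\beta^*$ for $s\le t\le u$, and equals $\beta$ for $t\ge u$. Its mass is thus $tp$, $D(t)$, or $q$, each of which is at least $m(t)$. In both cases, $\alpha\le\alpha^*$ and $\beta\le\beta^*$.

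**(ii) Compact $E$.** Restrict $F$ and $G$ to the compact projections of $E$, which leaves $C$ unchanged. Partition each projection into finitely many Borel cells of diameter at most $1/n$. Relate two cells if their product meets $E$. Any cover of this finite relation covers $E$, so its cover function is at least $C$, and part (i) applies.

Spread the two resulting weights of each pair of cells $B\times B'$ according to $F(\cdot\mid B)\otimes G(\cdot\mid B')$. This gives partial completions with masses $(p,q)$ and overlap at least $m$, concentrated within distance $2/n$ of $E$. A subsequence converges weakly. The limit is concentrated on $E$ and retains the masses and the marginal inequalities. Its overlap is at least $m$ by upper semicontinuity.

**(iii) Borel $E$.** Choose $\eta>0$ with $(1+\eta)^{-2}\ge1-\varepsilon$, and let $t_k=(1+\eta)^k$. The functions $C(t)$ and $C(t)/t$ are positive, monotone, and bounded. Hence, for some $N$,
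$$C(t)\le(1+\eta)C(t_N)\ \text{ for }t\ge t_N,\qquad \frac{C(t)}t\le(1+\eta)\frac{C(t_{-N})}{t_{-N}}\ \text{ for }t\le t_{-N}.$$
Apply Theorem 2 to $(t_kF,G)$ for each $|k|\le N$. By inner regularity and a finite union, there is a compact $E'\subseteq E$ whose cover function satisfies $C'(t_k)\ge C(t_k)/(1+\eta)$ for all these $k$.

The two monotonicity properties now give $C'\ge(1+\eta)^{-2}C\ge(1-\varepsilon)C$ everywhere. Thus, Eq. (6) holds for $E'$ with masses $(1-\varepsilon)(p,q)$, and part (ii) completes the proof. ∎

### A.3 Proof of Theorem 1

Assume $\Omega=\Omega_{p,q}\in\mathcal O$, and write $m_j(t)=\min\{tp_j,q_j,C_j(t)\}$. Since $m_j(t)/t\le p_j$ and $m_j(t)\le q_j$, the limits of $\Omega=m_0+m_1$ force Eq. (6) for each label. In particular, $p_j=0$ if and only if $q_j=0$.

**At most one label binds.** We say that label $j$ *binds* if $C_j(t)<\min\{tp_j,q_j\}$ for some $t$. In that case, $E_j$ has a cover with $F(S_j)<p_j$ and $G(T_j)<q_j$. If both labels did, then $F(S_0\cup S_1)<1$ and $G(T_0\cup T_1)<1$. A pair $(x,y)$ with $x\notin S_0\cup S_1$ and $y\notin T_0\cup T_1$ would lie in neither $E_0$ nor $E_1$, which is impossible.

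**Filling.** The *default label* of $(x,y)$ is $0$ on $E_0$ and $1$ elsewhere. Given a partial completion $(\alpha,\beta)$ on $\Xi$ with both masses below one, let $F'=F-\alpha^{\mathcal X}$ and $G'=G-\beta^{\mathcal Y}$. Let $R$ be the normalized product of $F'$ and $G'$, with default labels. The *filling* of $(\alpha,\beta)$ is
$$K=\big(\alpha+\|F'\|R,\ \beta+\|G'\|R\big).$$
It is a completion, and superadditivity gives
$$O_K(t)\ge O_{\alpha,\beta}(t)+\min\{t\|F'\|,\|G'\|\}.\tag{7}$$

Up to exchanging the labels, the following two cases are exhaustive.

**Case 1: label 1 binds, or $p=q=1$.** Here $p,q>0$ and $m_0(t)=\min\{tp_0,q_0\}$. Apply Lemma 2 to $E_1$, give the resulting pair label 1, and fill it. Then $\|F'\|=p_0+\varepsilon p$ and $\|G'\|=q_0+\varepsilon q$. By Eq. (7),
$$O_K(t)\ge(1-\varepsilon)m_1(t)+\varepsilon\min\{tp,q\}+m_0(t)\ge\Omega(t).$$
The event probabilities are $(1-\varepsilon)p+\|F'\|R(J=1)$ and $(1-\varepsilon)q+\|G'\|R(J=1)$. If $p=q=1$, they converge to $(1,1)$ as $\varepsilon\to0$.

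Otherwise, $p_0,q_0>0$, and it suffices to show that $R(J=1)\to0$. Fix $t$ with $m_1(t)=C_1(t)$. Choose a cover of $E_1$ with $tF(S)+G(T)\le C_1(t)+\varepsilon$. Since $\alpha$ and $\beta$ are concentrated on $E_1$,
$$(1-\varepsilon)C_1(t)\le O_{\alpha,\beta}(t)\le t\alpha^{\mathcal X}(S)+\beta^{\mathcal Y}(T).$$
Subtracting and using $C_1\le1$ gives $tF'(S)+G'(T)\le2\varepsilon$. Hence,
$$R(J=1)\le F'(S)/p_0+G'(T)/q_0\to0.$$

**Case 2: no label binds, and $0<p,q<1$.** Put $r_j=q_j/p_j$, so that $\Omega(t)=\sum_jp_j\min\{t,r_j\}$. Lemma 2 gives a pair $(\alpha_j,\beta_j)$ with label $j$ and masses $(1-\varepsilon)(p_j,q_j)$. Its overlap at $t=r_j$ is at least $\|r_j\alpha_j\|=\|\beta_j\|$, which forces $\beta_j=r_j\alpha_j$.

Suppose first that $p=q$. Both fillings then satisfy $K_0=K_1$. One gives $\{J=1\}$ probability at least $p-\varepsilon$, and the other at most $p+\varepsilon$. A mixture has probability within $\varepsilon$ of $p$ and overlap $\min\{t,1\}$, as required.

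It remains to treat $r_0<1<r_1$. For a measure $k$ on $\Xi$, let $rk$ denote $k$ weighted by $r_j$ on label $j$. Consider the convex set
$$\mathcal H=\Big\{h_k:=\frac{d(rk)^{\mathcal Y}}{dG}\ :\ k^{\mathcal X}=F,\ k^{\mathcal Y}\ll G\Big\}\subseteq L^1(G).$$
If $h_k=1$, then $(k,rk)$ is a completion whose odds ratio depends only on the label. We show that this can be approximated.

*(a) For each $\delta>0$, $\mathcal H$ contains a function that is at least $1-\delta$ and a function that is at most $1+\delta$.* Let $k$ be the first component of the filling of $(\alpha_1,\beta_1)$. Then $k^{\mathcal X}=F$, $k^{\mathcal Y}\ll G$, and
$$(rk)^{\mathcal Y}\ge(G-G')+r_0\frac{\|F'\|}{\|G'\|}\,G'.$$
The coefficient in the last term tends to $r_0p_0/q_0=1$ as $\varepsilon\to0$. Since $0\le G'\le G$, we get $h_k\ge1-\delta$ for small $\varepsilon$. The filling of $(\alpha_0,\beta_0)$ satisfies the reverse inequality with $r_1$ in place of $r_0$. Its coefficient tends to $r_1p_1/q_1=1$, which gives the second function.

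*(b) The constant $1$ lies in the closure of $\mathcal H$.* Otherwise, the Hahn–Banach theorem gives a bounded Borel function $g$ with
$$\sup_{h\in\mathcal H}\int gh\,dG<\int g\,dG.\tag{8}$$
If $g\le0$ almost everywhere, choose $h\le1+\delta$. Then $\int gh\,dG\ge(1+\delta)\int g\,dG$, which contradicts Eq. (8) as $\delta\to0$.

If $G(g>0)>0$, choose $k$ with $h_k\ge1-\delta$. On the part of $k$ where $g(y)\le0$, keep $x$, redraw $y$ from $G(\cdot\mid g>0)$, and assign the default label. The new measure $k'$ has $h_{k'}\in\mathcal H$, and
$$\int gh_{k'}\,dG\ge\int g_+h_k\,dG\ge(1-\delta)\int g_+\,dG.$$
This again contradicts Eq. (8) as $\delta\to0$.

*(c) Correction to a completion.* Choose $k$ with $\|h_k-1\|_{L^1(G)}\le\delta$, and set
$$\alpha=\frac{1-\sqrt\delta}{\max\{1,h_k(y)\}}\,k,\qquad\beta=r\alpha.$$
This is a partial completion. Division by $\max\{1,h_k\}$ turns $(rk)^{\mathcal Y}$ into $\min\{1,h_k\}\,G$. It removes mass at most $\delta$ from $rk$, and hence at most $\delta/r_0$ from $k$. Both missing masses $\|F'\|$ and $\|G'\|$ therefore lie in $[\sqrt\delta,\sqrt\delta+\delta/r_0]$.

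Their ratio tends to one, so for small $\delta$ the filling satisfies $r_0K_0\le K_1\le r_1K_0$. Thus, $O_K=\Omega$ outside $(r_0,r_1)$. On $[r_0,r_1]$, the curve $\Omega$ is affine and $O_K$ is concave, so $O_K\ge\Omega$.

Finally, let $w_j=\alpha(J=j)$. As $\delta\to0$, we have $w_0+w_1\to1$ and $r_0w_0+r_1w_1\to1$. Since $r_0\ne r_1$, this forces $w_j\to p_j$. The added masses vanish, so the event probabilities tend to $(p,r_1p)=(p,q)$.

**The identified set.** We have now constructed the sequence $K^n$ in all cases. Monotonicity of $\mathcal S$ gives $\Theta^*(\mathcal S)\subseteq\overline{\Theta(\mathcal S)}$. Together with Lemma 1, it also gives $\Theta(\mathcal S)\subseteq\Theta^*(\mathcal S)$.

**Attainment.** By Eq. (5), $O_K\ge\Omega$ implies, for all Borel $B$ and all $t>0$,
$$K_0(B)\le1-\frac{\Omega(t)}t+\frac{K_1(B)}t,\qquad K_1(B)\le1-\Omega(t)+tK_0(B).$$
We use the first inequality with small $t$ and $K_1^{\mathcal Y}=G$, and the second with large $t$ and $K_0^{\mathcal X}=F$. This shows that the two remaining marginals of $K^n$ are tight, so a subsequence converges weakly.

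If $E_0$ and $E_1$ are closed, then $\Xi$ is closed and the limit is a completion. Its event probabilities are $(p,q)$, because $\{J=1\}$ is both open and closed. Its curve is at least $\Omega$ by upper semicontinuity and at most $\Omega$ by Lemma 1. ∎

### A.4 Proofs of the corollaries

**Proof of Corollary 1.** We have $\lambda\le L\le\Lambda$ if and only if $O(\lambda)=\lambda$ and $O(\Lambda)=1$. For $\Omega_{p,q}$, these equalities already imply membership in $\mathcal O$. They hold exactly when $m_j(\lambda)=\lambda p_j$ and $m_j(\Lambda)=q_j$ for both labels, which is Eq. (3).

Put $\bar p=C_1(\lambda)/\lambda$ and $\bar q=C_1(\Lambda)$. Every point of the polygon satisfies $p\le\bar p$, $q\le\bar q$, and $\lambda(1-p)\le1-q\le\Lambda(1-p)$. It is therefore dominated by $(p^+,q^+)$.

For feasibility, the monotonicity properties of $C_1$ give $\lambda\bar p\le\bar q\le\Lambda\bar p$. There are three possibilities.

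- If $\lambda(1-\bar p)\le1-\bar q\le\Lambda(1-\bar p)$, then $(p^+,q^+)=(\bar p,\bar q)$.
- If $1-\bar q<\lambda(1-\bar p)$, then $p^+=\bar p$ and $q^+=1-\lambda(1-\bar p)\in[\lambda\bar p,\bar q]$.
- If $1-\bar q>\Lambda(1-\bar p)$, then $q^+=\bar q$ and $p^+=1-(1-\bar q)/\Lambda\in[\bar q/\Lambda,\bar p]$.

In each case, all ratio constraints and the cover constraints for label 1 hold. The polygon is nonempty, since $K_0=K_1=F\otimes G$ with default labels is admissible. As $(p^+,q^+)$ dominates a point of the polygon, it also satisfies the cover constraints for label 0.

Under marginal c-dependence, every cover of $E_1$ gives
$$q\le K_1^{\mathcal X}(S)+G(T)\le\min\{\Lambda F(S),\,1-\lambda+\lambda F(S)\}+G(T),$$
$$p\le F(S)+K_0^{\mathcal Y}(T)\le F(S)+\min\{G(T)/\lambda,\,1-(1-G(T))/\Lambda\}.$$
Taking infima yields $p\le p^+$ and $q\le q^+$. This model contains the latent MSM, so the bounds are sharp for it as well. ∎

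**Proof of Corollary 2.** Since $L$ has mean one, Rosenbaum's condition holds exactly when $L\in[\lambda,\Gamma\lambda]$ for some $\lambda\in[1/\Gamma,1]$. The first claim now follows from Corollary 1, and the maximum exists by continuity.

For convex $f$ with $f(1)=0$,
$$f(\ell)=f'(1+)(\ell-1)+\int_{(0,1]}(t-\ell)_+\,f''(dt)+\int_{(1,\infty)}(\ell-t)_+\,f''(dt).$$
Take expectations and use $\mathbb E(t-L)_+=t-O(t)$ and $\mathbb E(L-t)_+=1-O(t)$. This gives the stated constraint. Convexity follows because $\Omega_{p,q}(t)$ is concave in $(p,q)$ for each $t$. ∎

### A.5 Proof of Proposition 1

Theorem 1, applied within each stratum, shows that $h^+(z)$ is the supremum of the bounded Borel function
$$(z,K)\mapsto(1-\pi_z)K_0(J=1)+\pi_zK_1(J=1)$$
over the admissible completions at $z$. Hence, $P(J=1\mid Z)\le h^+(Z)$ almost surely in every compatible model.

We use the following selection theorem (Bertsekas & Shreve, 1978, Propositions 7.47 and 7.50). The supremum of a bounded Borel function over the nonempty sections of an analytic set is universally measurable, and it has a universally measurable $\varepsilon$-maximizer for every $\varepsilon>0$.

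Such a maximizer $z\mapsto K_z$ agrees almost surely with a Borel kernel. Draw $(Z,A)$ from its observed law, draw $\xi$ from $K_{Z,A}$, and set $U=\xi$. This model reproduces the data, satisfies $\mathcal S_z$ for almost every $z$, and has
$$\mathbb E[d(Z)J]\ge\mathbb E[d(Z)h^+(Z)]-\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. ∎
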